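\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\fnorm}[1]{\left\lVert#1\right\rVert_{\mathrm{Frob}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Eigenvalue Distribution of Compound Wishart Matrices with a Bounded Non-Symmetric Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Marchenko--Pastur theorem describes the eigenvalues of $A+\frac1n XBX^*$ for Hermitian deterministic matrices $A$ and $B$. We remove the symmetry requirement. Let $X=\Theta^{1/2}Y$, where $Y$ is a $p\times n$ matrix with i.i.d.\ centered entries of unit variance and $p/n\to\gamma\in(0,\infty)$. Suppose that $A,B,\Theta,\Theta^{-1}$ have bounded norms, that $(A,\Theta)$ and $B$ converge in $*$-moments, and that the limit of $B$ is not zero. We prove that the eigenvalue distribution converges in probability to the Brown measure of the associated free compound Poisson model. This holds when all the matrices are real, and in the complex case when the law of the entries is not supported on a line. The entries need neither a density nor higher moments, and $B$ may be singular and non-normal. The main step is a polynomial lower bound on the smallest singular value of the shifted matrix.
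\end{abstract}

\section{Introduction}
The Wishart matrix $\frac1nXX^T$ \cite{wishart} is the sample covariance of $n$ independent Gaussian measurements. Speicher \cite{speicher} generalized it by placing a deterministic matrix between the two factors. We allow non-Gaussian measurements and an additive term as well.

\begin{definition}[Compound Wishart Matrix]
Let $Y$ be a $p\times n$ matrix whose entries are independent copies of a variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$. Let $\Theta$ be a positive definite $p\times p$ matrix and put $X=\Theta^{1/2}Y$. The compound Wishart matrix with scale $\Theta$, shape $B\in\C^{n\times n}$ and offset $A\in\C^{p\times p}$ is
\begin{equation}
W=A+\frac1nXBX^*.
\label{def_w}
\end{equation}
\end{definition}

Non-symmetric shapes are common in statistics: sample cross-covariances and lagged autocovariances are of this form. Soloveychik \cite{solov}, whose work is our starting point, studied the deviation $\norm{W-\E W}$ for real Gaussian measurements and an arbitrary shape, and asked what should be required of a sequence of shapes $B_n$. Norm bounds for sub-Gaussian measurements are given in \cite{zcl}. When $p$ and $n$ are comparable the deviation does not vanish, and one wants to know where the eigenvalues of $W$ lie.

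In the Hermitian case the answer goes back to Marchenko and Pastur \cite{mp}; see \cite{sb} for entries of finite variance and \cite{speicher,bryc} for Gaussian compound Wishart matrices. The arguments rest on the stability of the Hermitian spectrum. Without symmetry, the mixed moments of $W$ and $W^*$ still converge, but they no longer determine the limit of the eigenvalues. A change of a single entry moves all the eigenvalues of a Jordan block from the origin to the unit circle.

Limit laws have therefore been obtained for particular non-symmetric shapes. Products of independent matrices are treated in \cite{ks,os}, and products of two correlated complex Gaussian matrices by Akemann, Byun and Kang \cite{abk}. The work closest to ours is by Bose and Hachem \cite{bh}. They bound the smallest singular value of $\frac1nYBY^*-z$ when $B$ and $B^{-1}$ are both bounded and the entries are non-real with a finite fourth moment, and they deduce the limit law when $B$ is the cyclic shift. Yao and Yuan \cite{yy} treat the non-cyclic shift, which is singular. A related result for quadratic polynomials in Ginibre matrices is proved in \cite{cgh}. We are not aware of a limit theorem for general non-normal shapes.

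We address two problems, for $p$ proportional to $n$ and deterministic matrices that are bounded and non-degenerate in the sense of Assumption \ref{assm_det} below.
\begin{itemize}
\item \textbf{Invertibility.} How small can the smallest singular value of $W-z$ be? We show that it is at least $n^{-24}$ with high probability, provided $z$ is not real and $A-z$ has few small singular values.
\item \textbf{Limit law.} Which sequences of shapes produce a limiting eigenvalue distribution? We show that convergence of the $*$-moments of $B$ and of $(A,\Theta)$ is enough, and we identify the limit.
\end{itemize}
Both results hold for real data, and for complex data when $\xi$ is not supported on a line. As in the circular law \cite{tv}, only two moments of $\xi$ are needed. Discrete entries, such as random signs, are allowed.

Section II contains the statements. Section III explains the method and collects the tools, and Section IV gives the proofs.

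\subsection*{Notations}
We write $\norm{M}$ for the spectral norm, $\fnorm{M}$ for the Frobenius norm and $\norm{M}_1$ for the sum of the singular values $s_1(M)\ge s_2(M)\ge\dots$. The smallest singular value is $s_{\min}(M)$, and $N_M(t)$ is the number of singular values not exceeding $t$. The empirical distributions of the eigenvalues and of the singular values are $\mu_M$ and $\nu_M$. For a vector, $\norm{u}$ is its Euclidean length. The space of vectors supported on a set $I$ is $\C^I$. ``With high probability'' means with probability tending to one, and $n$ is always assumed large. Positive constants $c,C$ may change from line to line. They may depend on the law of $\xi$, on the point $z$ and on the given deterministic sequences, but not on $n$.

\section{Problem Formulation and the Main Results}
The dimension $p$ and the matrices $A,B,\Theta$ depend on $n$. The law of $\xi$ does not.

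\begin{assm}
\label{assm_field}
One of the following holds.
\begin{itemize}
\item[(R)] The variable $\xi$ and the matrices $A,B,\Theta$ are real.
\item[(C)] The law of $\xi$ is not supported on a line in $\C$. The matrices $A,B,\Theta$ may be complex.
\end{itemize}
\end{assm}

\begin{assm}
\label{assm_det}
We have $p/n\to\gamma\in(0,\infty)$, and for some constant $C_0$
\begin{equation*}
\norm{A},\ \norm{B},\ \norm{\Theta},\ \norm{\Theta^{-1}}\le C_0,\qquad \fnorm{B}^2\ge n/C_0 .
\end{equation*}
\end{assm}

A family of matrices \emph{converges in $*$-moments} if the normalized trace of every word in the matrices and their adjoints converges. The limit of a bounded family can be realized by operators in a von Neumann algebra with a tracial state $\tau$. Every bounded sequence has a convergent subsequence. Two examples of convergent shapes are the following.
\begin{itemize}
\item $B=(\beta_{jl})\otimes I_{n/m}$ with a fixed $m\times m$ matrix $(\beta_{jl})$. Then $XBX^*=\sum_{j,l}\beta_{jl}X^{(j)}X^{(l)*}$, where the blocks $X^{(j)}$ are independent. The case $m=2$ includes the skew-symmetric shape of \cite{solov} and the models of \cite{ks,abk}.
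\item The shift by $h\ge1$, with $B_{t+h,t}=1$ and all other entries zero, where $h/n\to\rho\in[0,1)$. Read a word in $B,B^*$ as a walk with steps $\pm1$. Its normalized trace is zero unless the walk is closed, and then it tends to $(1-\rho\ell)_+$, where $\ell$ is the diameter of the walk. For $\rho=0$ the limit is a Haar unitary.
\end{itemize}

\begin{definition}[Limit Law]
\label{def_limit}
Suppose that $(A,\Theta)\to(a,\theta)$ and $B\to b$ in $*$-moments. Let $y$ be $*$-free from $\{a,\theta\}$, with free cumulants
\begin{equation}
\mathrm{k}_m(y^{e_1},\dots,y^{e_m})=\gamma^{m-1}\tau(b^{e_1}\cdots b^{e_m}),\qquad e_j\in\{1,*\}.
\label{cumul}
\end{equation}
This is the free compound Poisson element of \cite{speicher}. Put $w=a+\theta^{1/2}y\theta^{1/2}$ and let $\nu_z$ be the distribution of $|w-z|$. The limit law $\mu$ is the Brown measure \cite{brown} of $w$, that is, the unique probability measure with
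\begin{equation}
\int\ln|z-\zeta|\,d\mu(\zeta)=\int\ln s\,d\nu_z(s),\qquad z\in\C .
\label{brown}
\end{equation}
\end{definition}

\begin{definition}[Regular Point]
A point $z\in\C\setminus\R$ is regular if
\begin{equation*}
\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \frac1nN_{A-z}(t)=0 .
\end{equation*}
\end{definition}
If $A$ is Hermitian, for instance $A=0$, then every non-real point is regular.

\subsection*{Main results}
\begin{theorem}
\label{th_law}
Let Assumptions \ref{assm_field} and \ref{assm_det} hold, and let $(A,\Theta)$ and $B$ converge in $*$-moments. Then $\mu_W$ converges weakly in probability to the measure $\mu$ of Definition \ref{def_limit}.
\end{theorem}

\begin{theorem}
\label{th_smin}
Let Assumptions \ref{assm_field} and \ref{assm_det} hold. Then for every regular point $z$
\begin{equation*}
\Prob\left(s_{\min}(W-z)\le n^{-24}\right)\to0 .
\end{equation*}
\end{theorem}

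Thus the limit does not depend on the law of $\xi$, and it is the same for real and complex measurements. It depends on $B$ only through $b$. For example, the nilpotent and the cyclic shift have very different spectra but give the same limit.

\begin{corollary}
\label{cor_auto}
Let $X_1,\dots,X_n$ be the columns of $X$. Let Assumption \ref{assm_field} hold, let $p/n\to\gamma\in(0,\infty)$, and suppose that $\Theta,\Theta^{-1}$ are bounded and $\mu_\Theta$ converges. If $h\ge1$ and $h/n\to\rho\in[0,1)$, then the eigenvalue distribution of the sample autocovariance $\frac1n\sum_{t\le n-h}X_{t+h}X_t^*$ converges in probability to a deterministic law $\mu$. For $\Theta=I$ and $\rho=0$ this is the rotation invariant law found in \cite{bh}:
\begin{equation*}
\mu\left\{z:\ |z|^2\le\frac{t(1-\gamma+2t)^2}{1+t}\right\}=\frac t\gamma,\qquad \max(0,\gamma-1)\le t\le\gamma .
\end{equation*}
\end{corollary}

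\begin{rem}
The two non-degeneracy conditions in Assumption \ref{assm_det} cannot simply be omitted. Let $A$ be the nilpotent Jordan block, and take either $B=0$, or $\Theta=\varepsilon_nI$ with $\varepsilon_n\to0$ fast enough. Then $\mu_W\to\delta_0$, whereas $w$ is a Haar unitary and $\mu$ is uniform on the unit circle.
\end{rem}

\begin{rem}
For $A=0$ and $\Theta=I$ the limit is governed by a $2\times2$ form of the Marchenko--Pastur equation. Put
\begin{equation*}
\mathbf b=\begin{pmatrix}0&b\\ b^*&0\end{pmatrix},\quad
\mathbf y=\begin{pmatrix}0&y\\ y^*&0\end{pmatrix},\quad
\Lambda=\begin{pmatrix}i\eta&z\\ \bar z&i\eta\end{pmatrix},\quad
\mathbf g=\tau\left[(\Lambda-\mathbf y)^{-1}\right],
\end{equation*}
where $\eta>0$ and $\tau$ acts entrywise. Summing the cumulants (\ref{cumul}) in the matrix-valued $R$-transform \cite{speicher} gives $\Lambda=\mathbf g^{-1}+\tau[\mathbf b(1-\gamma\mathbf g\mathbf b)^{-1}]$, and $\mu=\lim_{\eta\downarrow0}\frac1\pi\partial_{\bar z}\mathbf g_{21}$ in the sense of distributions. We do not use this description below.
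\end{rem}

\section{Preliminaries}
\subsection{Proof outline}
Throughout we write
\begin{equation*}
Z=\frac{Y}{\sqrt n},\qquad P=\Theta^{-1/2}(A-z)\Theta^{-1/2},\qquad T=P+ZBZ^* .
\end{equation*}
Then $W-z=\Theta^{1/2}T\Theta^{1/2}$, so the singular values of $W-z$ and $T$ agree up to a factor $C_0$. By Girko's method, Theorem \ref{th_law} reduces to controlling the small singular values of $T$. We do this in three steps.

First we show that almost null vectors of $T$ have many non-negligible coordinates, in the spirit of \cite{rv}. Next we count the small singular values. We apply an exchangeable pairs identity (see \cite{chatterjee}) to a smoothed trace norm of a linearization of $T$. By convexity every term of the identity is non-negative, so the terms involving large entries can be discarded. This is why two moments suffice.

Finally we bound $s_{\min}(T)$. As for symmetric random matrices \cite{ctv}, the determinant is a quadratic polynomial in one column of $Z$. Here this polynomial can degenerate in two ways. A form $x^TMx$ does not see the skew-symmetric part of $M$, and on vectors of signs the diagonal of $M$ contributes only a constant. We exclude the first degeneracy because, for real data, $T+T^T$ is invertible when $z\notin\R$. We exclude the second by showing that it would force a large submatrix of $Z$ to have low rank.

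\subsection{Hermitization}
\begin{lemma}[{\cite[Lemma 4.3]{bc}}]
\label{girko}
Suppose that for almost every $z\in\C$ the measures $\nu_{W-z}$ converge weakly in probability to $\nu_z$, and that for every $\varepsilon>0$
\begin{equation}
\lim_{t\to\infty}\limsup_{n\to\infty}\ \Prob\left(\int_{|\ln s|>t}|\ln s|\,d\nu_{W-z}(s)>\varepsilon\right)=0 .
\label{ui}
\end{equation}
Then $\mu_W$ converges weakly in probability to the measure determined by (\ref{brown}).
\end{lemma}

The next two lemmas use the same truncation. Given $\varepsilon>0$, choose a bounded function $\xi^\varepsilon$ of $\xi$, real if $\xi$ is real, with mean zero, unit variance and $\E|\xi-\xi^\varepsilon|^2\le\varepsilon^2$. Let $Z^\varepsilon$ and $W^\varepsilon$ be the corresponding matrices.

\begin{lemma}
\label{sing_limit}
Under the hypotheses of Theorem \ref{th_law}, $\nu_{W-z}\to\nu_z$ weakly in probability for every $z$.
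\end{lemma}
\begin{proof}
The matrix $Z^\varepsilon$ is the off-diagonal block of a Wigner matrix of order $p+n$ with bounded entries. Such a matrix is almost surely asymptotically free from bounded deterministic matrices with a limiting joint law \cite[Theorem 5.4.5]{agz}. Hence $(A,\Theta,Z^\varepsilon BZ^{\varepsilon*})$ converges in $*$-moments to $(a,\theta,qsbsq)$. Here $q$ is the projection on the first block, $b$ sits in the second block, and $s$ is a semicircular element of variance $1+\gamma$, free from $a,\theta,b,q$. In the corner defined by $q$, the element $qsbsq$ has the cumulants (\ref{cumul}) and is $*$-free from $\{a,\theta\}$ \cite{ns}. This proves the claim for $W^\varepsilon$. Finally,
\begin{equation*}
\E\norm{W-W^\varepsilon}_1\le C\,\E\left[\fnorm{Z-Z^\varepsilon}\left(\fnorm{Z}+\fnorm{Z^\varepsilon}\right)\right]\le C\varepsilon n .
\end{equation*}
Since $\sum_j|s_j(M)-s_j(M')|\le\norm{M-M'}_1$, we may let $\varepsilon\to0$.
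\end{proof}

\begin{lemma}
\label{flat}
Fix $\alpha>0$ and a sequence $r=o(n)$. With high probability $\fnorm{Z}^2\le2p$, and no submatrix of $Z$ with at least $\alpha n$ rows and $\alpha n$ columns is within Frobenius distance $1$ of a matrix of rank at most $r$.
\end{lemma}
\begin{proof}
The first claim is the law of large numbers. Since $\Prob(|\xi|\ge1/2)>0$, Hoeffding's inequality and a union bound over the $2^{p+n}$ submatrices show that, with high probability, all the submatrices in question have squared Frobenius norm at least $c\alpha^2n$. A submatrix within distance $1$ of rank $r$ has squared Frobenius norm at most
\begin{equation*}
1+\sum_{j\le r}s_j(Z)^2\le1+2r\norm{Z^\varepsilon}^2+2\fnorm{Z-Z^\varepsilon}^2 .
\end{equation*}
The entries $\xi^\varepsilon$ are bounded and centered, so $\norm{Z^\varepsilon}=O(1)$ with high probability. The right-hand side is then at most $o(n)+C\varepsilon^2n$, which is less than $c\alpha^2n$ for small $\varepsilon$.
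\end{proof}

\subsection{Anti-concentration}
We use the following Littlewood--Offord theorem. Its linear case is due to Erd\H{o}s.

\begin{lemma}[\cite{mnv}]
\label{lo}
There is a sequence $\omega(r)\to0$ with the following property. Let $m\in\{1,2\}$, and let $F$ be a real multilinear polynomial of degree $m$ in independent uniform signs. Suppose that $r$ of its monomials of degree $m$ involve pairwise disjoint sets of variables and have coefficients of modulus at least $1$. Then $F$ lies in any given interval of length $1$ with probability at most $\omega(r)$.
\end{lemma}

Consider a polynomial with complex coefficients of the form
\begin{equation}
Q(x)=x^*Mx+x^*\ell_1+\ell_2^Tx+\ell_0 ,
\label{quad}
\end{equation}
where $x\in\R^p$ in case (R) and $x\in\C^p$ in case (C). To treat both cases together, put
\begin{equation*}
\widehat M=M+M^T,\quad D_i=\frac{\partial}{\partial x_i}\quad\text{in case (R)},\qquad
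\widehat M=M,\quad D_i=\frac{\partial}{\partial\bar x_i}\quad\text{in case (C)}.
\end{equation*}
In both cases $D_iQ(x)-(\widehat Mx)_i$ does not depend on $x$. The next lemma says that, apart from a bounded number of coordinates, the value of $Q$ at a random point controls its derivatives, up to terms of the form $|x_i-\kappa|^2$.

\begin{lemma}
\label{inverse}
Let the coordinates of $x$ be independent copies of $\xi$. There is a number $\kappa$, and for every $\varepsilon>0$ there is an integer $K$, neither depending on $p$ or $Q$, such that the following holds with probability at least $1-\varepsilon$. There is a set $E$ of at most $K$ indices such that for all distinct $i,j\notin E$
\begin{equation*}
|\widehat M_{ij}|\le K|Q(x)|,\qquad \left|D_iQ(x)-\widehat M_{ii}(x_i-\kappa)\right|\le Kp^2|Q(x)| .
\end{equation*}
\end{lemma}
\begin{proof}
On a finite-dimensional space of random variables, convergence in probability is equivalent to convergence in norm. Hence, for each linear functional $\lambda$ on such a space, there is $c>0$ such that every element $\zeta$ of the space satisfies
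\begin{equation}
\Prob\left(|\zeta|\ge c|\lambda(\zeta)|\right)\ge c .
\label{compact}
\end{equation}
Fix a large integer $r$. We may assume $p>3r$, since otherwise $E$ can contain all the indices. The constants $c$ below do not depend on $r$, $p$ or $Q$.

\emph{Off-diagonal terms.} Give the pair $\{i,j\}$ the weight $\max(|\widehat M_{ij}|,|\widehat M_{ji}|)$. Choose $r$ disjoint pairs greedily, each time taking the heaviest available one. Let $E_1$ be their union and $m_1$ the weight of the last pair. Then $|\widehat M_{ij}|\le m_1$ for distinct $i,j\notin E_1$.

Let $x'$ be an independent copy of $x$ and let $\sigma=(x-x')/2$. The vector $x$ has the same law as $(x+x')/2+(\epsilon_i\sigma_i)_i$, where the $\epsilon_i$ are independent uniform signs. After this substitution $Q$ is multilinear of degree at most two in the signs, and the coefficient of $\epsilon_i\epsilon_j$ is
\begin{equation*}
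M_{ij}\bar\sigma_i\sigma_j+M_{ji}\sigma_i\bar\sigma_j .
\end{equation*}
This variable vanishes almost surely only if $\widehat M_{ij}=\widehat M_{ji}=0$. In case (R) that is clear, and in case (C) it holds because the support of $\bar\sigma_i\sigma_j$ contains both a positive and a non-real number. By (\ref{compact}), the $r$ chosen coefficients have modulus at least $cm_1$ independently, each with probability at least $c$. Apply Lemma \ref{lo}, conditionally on $x,x'$, to the real or the imaginary part of $Q$. We obtain
\begin{equation}
\Prob\left(|Q(x)|<cm_1\right)\le\varepsilon/3
\label{m1}
\end{equation}
when $r$ is large enough in terms of $\varepsilon$.

\emph{Diagonal terms.} Condition on the coordinates in $E_1$ and write $S=\sum_i|x_i|$. Then $|Q(x)-Q_1(x)|\le m_1S^2$, where
\begin{equation*}
Q_1(x)=\mathrm{const}+\sum_{i\notin E_1}q_i(x_i),\qquad q_i(s)=M_{ii}|s|^2+\alpha_i\bar s+\alpha_i's .
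\end{equation*}
In case (R) let $\kappa$ be the midpoint of two points of the support of $\xi$. In case (C) let it be the center of the circle through three non-collinear points of the support. For $i\notin E_1$ we have
\begin{equation}
\left|D_iQ(x)-\widehat M_{ii}(x_i-\kappa)\right|\le|Dq_i(\kappa)|+m_1S .
\label{deriv}
\end{equation}
Suppose that $q_i(\xi)$ is almost surely constant. Then the affine function $q_i(s)-M_{ii}|s-\kappa|^2$ takes equal values at the chosen points, so it is constant and $Dq_i(\kappa)=0$. Thus $Dq_i(\kappa)$ is a linear functional of the random variable $q_i(x_i)-q_i(x_i')$, and (\ref{compact}) applies to it.

Let $E_2$ consist of $r$ indices outside $E_1$ with the largest values of $|Dq_i(\kappa)|$, and let $m_2$ be the smallest of these values. The same symmetrization, followed by the linear case of Lemma \ref{lo}, gives $\Prob(|Q_1(x)|<cm_2)\le\varepsilon/3$ for large $r$. Also $\Prob(S>3p/\varepsilon)\le\varepsilon/3$. Outside these two events and the event in (\ref{m1}),
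\begin{equation*}
cm_1\le|Q(x)|,\qquad cm_2\le|Q(x)|+m_1(3p/\varepsilon)^2 .
\end{equation*}
By (\ref{deriv}), the claim holds with $E=E_1\cup E_2$ and a suitable $K$.
\end{proof}

\subsection{Discretization}
With only two moments $\norm{Z}$ need not be bounded, so ordinary nets are too large. We use the random rounding of Livshyts \cite{livshyts}, which requires only the Frobenius norm.

\begin{lemma}
\label{tall}
For every $\beta>0$ there are $\delta_0,c_0>0$ such that the following holds. Let $\Pi$ be a fixed orthogonal projection of rank at least $\beta n$, and let $\mathcal V$ be a fixed subspace of dimension at most $\delta_0n$. Then
\begin{equation*}
\Prob\left(\fnorm{\Pi Z}^2\le2p\ \text{ and }\ \norm{\Pi Zv}<c_0\norm{v}\text{ for some }v\in\mathcal V\right)\le e^{-c_0n}.
\end{equation*}
The same is true with $Z^*$ in place of $Z$.
\end{lemma}
\begin{proof}
Fix a unit vector $v$. The coordinates of $\zeta=Yv$ are independent and have unit variance. Let $Y'$ be an independent copy of $Y$, $\zeta'=Y'v$ and $\sigma=(\zeta-\zeta')/2$. By Khintchine's inequality and the concavity of the square root,
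\begin{equation*}
\E|\sigma_i|\ge c\,\E\Big(\sum_k|v_k|^2|Y_{ik}-Y_{ik}'|^2\Big)^{1/2}\ge c\,\E|Y_{11}-Y_{11}'|>0 .
\end{equation*}
The Paley--Zygmund and Chebyshev inequalities give $\Prob(c\le|\sigma_i|\le C)\ge c$, uniformly in $v$. Call $i$ active if this event occurs. By Hoeffding's inequality, $\sum_{i\text{ active}}\Pi_{ii}\ge cn$ except with probability $e^{-cn}$.

Represent $\zeta$ in law as $(\zeta+\zeta')/2+(\epsilon_i\sigma_i)_i$ and condition on everything except the active signs. The length of the projection of this vector is a convex $C$-Lipschitz function of these signs. Its second moment is at least $\sum_{i\text{ active}}|\sigma_i|^2\Pi_{ii}\ge cn$. Talagrand's concentration inequality for convex Lipschitz functions \cite[Corollary 4.10]{ledoux} yields
\begin{equation}
\Prob\left(\norm{\Pi Zv}\le c_1\right)\le e^{-c_1n},
\label{single}
\end{equation}
where $c_1$ does not depend on $v$.

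Enlarge $\mathcal V$ to dimension $d=\lfloor\delta_0n\rfloor$ and identify it isometrically with $\R^{2d}$. Round the coordinates of a unit vector $v\in\mathcal V$ independently and without bias to the grid of mesh $\delta_0/\sqrt{2d}$. The result $v'$ satisfies $\norm{v-v'}\le\delta_0$, and the mean of $\norm{\Pi Z(v-v')}^2$ over the rounding is at most $\delta_0^2\fnorm{\Pi Z}^2/d\le C\delta_0$. So some grid point $v'$ with $1/2\le\norm{v'}\le2$ has $\norm{\Pi Z(v-v')}\le C\sqrt{\delta_0}$. There are at most $(C/\delta_0)^{2d}$ such grid points. For small $\delta_0$, the union bound in (\ref{single}) gives $\norm{\Pi Zv}\ge c_1/2-C\sqrt{\delta_0}\ge c_1/4$ for all unit $v\in\mathcal V$, except with probability $e^{-c_1n/2}$. The proof for $Z^*$ is identical.
\end{proof}

\section{Proof of Theorems \ref{th_law}, \ref{th_smin}}
In the first three subsections $z$ is a fixed regular point. We use without comment that $\fnorm{Z}^2\le2p$ implies $\norm{Z}\le C\sqrt n$ and $\norm{T}\le Cn$.

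\subsection{Conditioning and union bounds}
For $t_0>0$ let $\mathcal N$ be the span of the right singular vectors of $P$ with singular values at most $t_0$.

\begin{proposition}
\label{spread}
There are $\delta,t_0>0$ and an event $\mathcal E$ of high probability on which $\fnorm{Z}^2\le2p$ and the following hold.
\begin{itemize}
\item[(i)] $\norm{BZ^*u}\ge c\norm{u}$ for all $u\in\mathcal N$.
\item[(ii)] If $\norm{u}=1$ and $\norm{Tu}\le n^{-3}$, then each of the vectors $u$ and $BZ^*u$ has more than $\delta n$ coordinates of modulus at least $n^{-3}$.
\item[(iii)] Statement (ii) also holds with $T^*,B^*$ in place of $T,B$.
\end{itemize}
\end{proposition}
\begin{proof}
By Assumption \ref{assm_det} there is $0<\beta<\gamma/2$ such that at least $\beta n$ singular values of $B$ are at least $\beta$. Take $\delta_0,c_0$ from Lemma \ref{tall} with $\beta/2$ in place of $\beta$. Choose $\delta\le\min(\delta_0/2,\beta/4)$ so small that there are at most $e^{c_0n/2}$ sets of at most $\delta n$ row or column indices. As $z$ is regular, we can choose $t_0$ with $\dim\mathcal N\le\delta n$. Let $P^+$ be the inverse of $P$ on $P\mathcal N^\perp$, extended by zero on the orthogonal complement. Then $\norm{P^+}\le1/t_0$, and $P^+P$ is the projection on $\mathcal N^\perp$.

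We claim that with high probability, for all sets $I$ of rows and $J$ of columns of size at most $\delta n$,
\begin{align}
\norm{BZ^*u}&\ge c\norm{u}, && u\in\C^I, \label{ub1}\\
\norm{Tu}&\ge c\norm{BZ^*u}, && u\in\C^I, \label{ub2}\\
\dist(BZ^*u,\C^J)&\ge c\norm{u}, && u\in\mathcal N+P^+Z\C^J . \label{ub3}
\end{align}
Each of these follows from Lemma \ref{tall} and a union bound over the sets.

For (\ref{ub1}), let $\Pi$ project on the right singular vectors of $B$ with singular values at least $\beta$, and use $\norm{BZ^*u}\ge\beta\norm{\Pi Z^*u}$.

For (\ref{ub2}), let $\Pi$ project on $(\C^I+P\C^I)^\perp$, so that $\Pi Tu=\Pi Z(BZ^*u)$. The subspace $BZ^*\C^I$ depends only on the rows of $Z$ in $I$, and $\Pi Z$ only on the other rows. So the lemma applies conditionally on the rows in $I$.

For (\ref{ub3}), let $\Pi_J$ project on $(\C^J+B\C^J)^\perp$. The matrix $\Pi_JB$ vanishes on $\C^J$, and at least $\beta n/2$ of its singular values are at least $\beta$. Let $\Pi$ project on the corresponding right singular vectors. Then $\dist(BZ^*u,\C^J)\ge\beta\norm{\Pi Z^*u}$, and $\Pi Z^*$ depends only on the columns of $Z$ outside $J$. So the lemma applies conditionally on the columns in $J$.

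Statement (i) is (\ref{ub3}) with $J=\emptyset$. Let $u$ be as in (ii). If at most $\delta n$ of its coordinates have modulus at least $n^{-3}$, its restriction $u_0$ to these coordinates satisfies $\norm{u-u_0}\le Cn^{-5/2}$. Then $\norm{Tu_0}\le Cn^{-3/2}$, which contradicts (\ref{ub1}) and (\ref{ub2}).

Suppose next that the coordinates of $v=BZ^*u$ of modulus at least $n^{-3}$ form a set $J$ of size at most $\delta n$. Let $v_0$ be the restriction of $v$ to $J$. Then $\norm{v-v_0}\le n^{-5/2}$ and $\norm{Pu+Zv_0}\le Cn^{-2}$. Applying $P^+$, we see that $u$ is within $Cn^{-2}$ of some $u_0\in\mathcal N+P^+Z\C^J$. Hence $\dist(BZ^*u_0,\C^J)\le Cn^{-3/2}$, which contradicts (\ref{ub3}).

The same argument applied to $T^*=P^*+ZB^*Z^*$ gives (iii).
\end{proof}

\subsection{Counting the small singular values}
\begin{proposition}
\label{count}
For all $\eta\ge n^{-1/5}$ we have $\E\left[N_T(\eta)1_{\mathcal E}\right]\le Cn\eta^{1/5}$.
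\end{proposition}
\begin{proof}
We may assume that $\eta$ is less than a small constant. Consider the linearization and its Hermitian dilation
\begin{equation*}
L=\begin{pmatrix}P&Z\\ BZ^*&-I\end{pmatrix},\qquad H=\begin{pmatrix}0&L\\ L^*&0\end{pmatrix}.
\end{equation*}
Since $L$ maps $(u,BZ^*u)$ to $(Tu,0)$, we have $N_T(\eta)\le N_L(\eta)=:j$. Let $U=\binom{U_1}{U_2}$ and $V=\binom{V_1}{V_2}$ have as their columns the $j$ left and right singular vectors of $L$ with singular values at most $\eta$. The upper blocks have $p$ rows. We estimate $\fnorm{U_1}^2\fnorm{V_2}^2$ from both sides.

\emph{Upper bound.} Put $\varphi(s)=\sqrt{s^2+\eta^2}$ and $F(Y)=\Tr\varphi(H)$. The function $F$ is convex, because $H$ is affine in $Y$ over the reals. Denote its real differential by $dF$. Since $|\varphi'|\le1$,
\begin{equation}
\E\,dF(Y)[Y]\le C\,\E\norm{Z}_1\le Cn .
\label{euler}
\end{equation}
Let $Y'_{ik}$ be an independent copy of $Y_{ik}$, and put $t=Y'_{ik}-Y_{ik}$ and $\psi_{ik}(s)=F(Y+s\,t\,e_ie_k^T)$. As $Y'_{ik}$ is centered, $\E\,dF(Y)[Y_{ik}e_ie_k^T]=-\E\psi_{ik}'(0)$. By exchangeability this also equals $\E\psi_{ik}'(1)$. Therefore
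\begin{equation}
\E\,dF(Y)[Y]=\frac12\sum_{i,k}\E\left[\psi_{ik}'(1)-\psi_{ik}'(0)\right],
\label{pairs}
\end{equation}
and every difference on the right is non-negative by convexity.

Along this segment $L$ moves in the direction
\begin{equation*}
\dot L=\frac1{\sqrt n}\begin{pmatrix}0&t\,e_ie_k^T\\ \bar t\,Be_ke_i^T&0\end{pmatrix}.
\end{equation*}
Let $\dot H$ be its dilation. The derivative $\psi_{ik}''(0)$ is the sum of the squared moduli of the entries of $\dot H$ in an eigenbasis of $H$, weighted by divided differences of $\varphi'$. These weights are non-negative, and they are at least $c/\eta$ when both eigenvalues lie in $[-\eta,\eta]$. Hence
\begin{equation*}
\psi_{ik}''(0)\ge\frac c\eta\fnorm{U^*\dot LV}^2
=\frac{c}{\eta n}\fnorm{t\,U_1^*e_ie_k^TV_2+\bar t\,U_2^*Be_ke_i^TV_1}^2\ge\frac{c|t|^2}{\eta n}\,\phi_{ik},
\end{equation*}
where
\begin{equation*}
\phi_{ik}=\left(\norm{U_1^*e_i}^2\norm{V_2^*e_k}^2-2\left|(B^*U_2U_1^*)_{ki}\right|\left|(V_2V_1^*)_{ki}\right|\right)_+\in[0,1].
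\end{equation*}
The numbers $\phi_{ik}$ depend only on $Y$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{i,k}\phi_{ik}\ge\fnorm{U_1}^2\fnorm{V_2}^2-Cn .
\label{phi}
\end{equation}
We also have $|\psi_{ik}'''|\le C\eta^{-2}n^{-3/2}|t|^3$ everywhere. To see this, write
\begin{equation*}
\varphi(s)=\frac2\pi\int_0^\infty\left(1-\frac{x^2}{\eta_x}\,\mathrm{Im}\frac1{s-i\eta_x}\right)dx,\qquad \eta_x=\sqrt{x^2+\eta^2},
\end{equation*}
and bound the third derivative of $\Tr(H-i\eta_x)^{-1}$ by $6\eta_x^{-4}\lVert\dot H\rVert_{\mathrm{Frob}}^3$.

In each term of (\ref{pairs}) keep only the event $|Y_{ik}|,|Y_{ik}'|\le\eta^{-1/2}$. For small $\eta$ we have $\E\left[|\xi-s|^21_{|\xi|\le\eta^{-1/2}}\right]\ge c$ for all $s\in\C$. So Taylor's formula and (\ref{euler}) give
\begin{equation*}
\frac{c}{\eta n}\,\E\sum_{i,k}\phi_{ik}1_{|Y_{ik}|\le\eta^{-1/2}}\le Cn+C\eta^{-5/2}n^{1/2}\le Cn .
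\end{equation*}
The expected number of entries with $|Y_{ik}|>\eta^{-1/2}$ is at most $\eta pn$. Together with (\ref{phi}), this yields
\begin{equation}
\E\left[\fnorm{U_1}^2\fnorm{V_2}^2\right]\le C\eta n^2 .
\label{upper}
\end{equation}

\emph{Lower bound.} Assume that $\mathcal E$ holds and $j\ge1$. Put $R=C\sqrt{n/j}\ge1$, with $C$ so large that at most $j/4$ singular values of $Z$ exceed $R$. Then each of $Z$ and $Z^*$ has norm at most $R$ on a subspace of codimension at most $j/4$.

A unit vector $(u,v)$ in the range of $U$ satisfies $\norm{Z^*u-v}\le\eta$. On a subspace of this range of dimension at least $j/2$ we also have $\norm{Z^*u}\le R\norm{u}$, and so $\norm{u}\ge c/R$. Thus $\fnorm{U_1}^2\ge cj/R^2$.

Now take a unit vector $(u,v)$ in the range of $V$, and write $u=u_0+u_1$ with $u_0\in\mathcal N$ and $u_1\perp\mathcal N$. On a subspace of dimension at least $j/2$ we have both $\norm{Zv}\le R\norm{v}$ and $\norm{Z^*u_1}\le R\norm{u_1}$. The two block rows of $L$ and Proposition \ref{spread}(i) give
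\begin{equation*}
t_0\norm{u_1}\le\norm{Pu}\le R\norm{v}+\eta,\qquad c\norm{u_0}\le\norm{BZ^*u_0}\le\norm{v}+\eta+C_0R\norm{u_1}.
\end{equation*}
Consequently $1\le CR^2(\norm{v}+\eta)$. Either $CR^2\eta>1/2$, which means $j\le C\eta n$, or $\fnorm{V_2}^2\ge cj/R^4$. In both cases
\begin{equation*}
(j/n)^5\le C\eta+Cn^{-2}\fnorm{U_1}^2\fnorm{V_2}^2 .
\end{equation*}
The claim follows from (\ref{upper}) and Jensen's inequality.
\end{proof}

\subsection{The smallest singular value}
We now prove Theorem \ref{th_smin}. Only countably many points are eigenvalues of $W$ with positive probability. After moving $z$ by at most $n^{-30}$ for each $n$, we may therefore assume that $G=T^{-1}$ exists almost surely. The proofs of Propositions \ref{spread} and \ref{count} are not affected by this change, and it suffices to show that $\norm{G}<n^{23}$ with high probability.

We need two properties of $G$. First, put $r=n^{49/50}$. By Proposition \ref{count} and Markov's inequality, with high probability
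\begin{equation}
G=G_0+G_1,\qquad \norm{G_0}\le n^{1/5},\qquad \operatorname{rank}G_1\le r .
\label{lowrank}
\end{equation}
Second, on $\mathcal E$ we have
\begin{equation}
s_{\min}(\widehat G)\ge n^{-3}.
\label{sym}
\end{equation}
In case (C) this follows from $s_{\min}(G)=1/\norm{T}$. In case (R) we have $\widehat G=G(T+T^T)G^T$, and $T+T^T$ is a real symmetric matrix minus $2z\Theta^{-1}$. Its imaginary part is definite, so $s_{\min}(T+T^T)\ge2|\mathrm{Im}\,z|/C_0$ and $s_{\min}(\widehat G)\ge cn^{-2}$.

\emph{Step 1: the determinant as a function of one column.} For $1\le k\le n$ put
\begin{equation*}
f^k=GZBe_k,\qquad g^k=(e_k^TBZ^*G)^T,\qquad \chi_k=(B-BZ^*GZB)_{kk}.
\end{equation*}
Adding a vector $h$ to the $k$-th column of $Z$ adds $h\,e_k^TBZ^*+(ZBe_k+B_{kk}h)h^*$ to $T$. The determinant formula for a rank two update shows that $\det T$ is then multiplied by
\begin{equation}
1+h^*f^k+(g^k)^Th+h^*M^kh,\qquad M^k=f^k(g^k)^T+\chi_kG .
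\label{ratio}
\end{equation}
So, given the other columns, $\det T$ is a polynomial of the form (\ref{quad}) in the $k$-th column of $Y$. Write $\hat f^k=f^k+g^k$ in case (R) and $\hat f^k=f^k$ in case (C).

Fix $\varepsilon>0$ and take $\kappa,K$ from Lemma \ref{inverse} with $\varepsilon\delta/4$ in place of $\varepsilon$. Call the column $k$ \emph{good} if there is a set $E_k$ of at most $K$ indices such that for all distinct $i,j\notin E_k$
\begin{equation}
|\widehat M^k_{ij}|\le n^3,\qquad \left|\hat f^k_i-\widehat M^k_{ii}\left(Z_{ik}-\frac{\kappa}{\sqrt n}\right)\right|\le n^3 .
\label{good}
\end{equation}
After division by $|\det T|$ and rescaling, the conclusion of the lemma gives these inequalities with right-hand sides $Kn$ and $Kp^2\sqrt n$. Hence each column is good with probability at least $1-\varepsilon\delta/4$. By Markov's inequality, with probability at least $1-\varepsilon$ all but $\delta n/4$ columns are good.

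From now on we assume this event, together with $\mathcal E$, (\ref{lowrank}) and the conclusion of Lemma \ref{flat} for rank $2r+1$ and $\alpha=\min\left(\delta/8,\ \gamma/(8K+16)\right)$. The rest of the argument is deterministic. For a good column the first inequality in (\ref{good}) implies
\begin{equation}
\widehat M^k-\diag(\widehat M^k_{ii})=(\text{a matrix of rank at most }2K)+(\text{a matrix of norm at most }pn^3).
\label{neardiag}
\end{equation}

\emph{Step 2: at most $\delta n/4$ good columns have $|\chi_k|>n^{10}$.} Suppose otherwise, and let $J$ be a set of $\lceil\alpha n\rceil$ such columns. Choose $l\in J$ with the largest $|\chi_l|$, and put $\lambda_k=\chi_k/\chi_l$ and $d_i=\widehat M^l_{ii}$.

By (\ref{ratio}) and (\ref{neardiag}), the matrix $\diag(d_i)$ differs from $\chi_l\widehat G$ by a matrix of rank at most $2K+2$ and a matrix of norm at most $pn^3$. By (\ref{sym}), all but $2K+2$ indices $i$ therefore satisfy $|d_i|\ge|\chi_l|n^{-3}/2$. For these indices
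\begin{equation}
|\lambda_kd_i|\ge n^7/2,\qquad k\in J .
\label{large}
\end{equation}

For $k\in J$ the term with $G$ cancels in $\widehat M^k-\lambda_k\widehat M^l$, so this matrix has rank at most $4$. Outside $E_k\cup E_l$ its off-diagonal entries have modulus at most $2n^3$. Five diagonal entries of modulus above $8n^3$ there would produce a strictly diagonally dominant, hence invertible, $5\times5$ submatrix. So, after removing $E_k\cup E_l$ and at most four further indices,
\begin{equation}
|\widehat M^k_{ii}-\lambda_kd_i|\le8n^3 .
\label{rankone}
\end{equation}
Remove these indices for every $k\in J$, as well as the exceptions to (\ref{large}). By the choice of $\alpha$, the remaining set $I$ has at least $p/2\ge\alpha n$ elements.

The matrix with columns $\hat f^k$ is $GZB+G^TZB^T$ in case (R) and $GZB$ in case (C). By (\ref{lowrank}), its entries are within $n$ of those of a matrix $\Gamma$ of rank at most $2r$. Combining this with (\ref{good}) and (\ref{rankone}), and dividing by (\ref{large}), we get
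\begin{equation*}
\left|Z_{ik}-\frac\kappa{\sqrt n}-\frac{\Gamma_{ik}}{d_i\lambda_k}\right|\le\frac{n^4}{|\lambda_kd_i|}\le2n^{-3},\qquad i\in I,\ k\in J .
\end{equation*}
Rescaling rows and columns does not increase the rank. Hence the submatrix of $Z$ indexed by $I\times J$ is within Frobenius distance $o(1)$ of a matrix of rank at most $2r+1$. This contradicts Lemma \ref{flat}.

\emph{Step 3: the remaining columns.} Let $k$ be good with $|\chi_k|\le n^{10}$. By (\ref{lowrank}), (\ref{ratio}) and (\ref{neardiag}), the matrix $\diag(\widehat M^k_{ii})$ is the sum of a matrix of rank at most $2r+2K+2$ and a matrix of norm at most $n^{11}$. So all but $o(n)$ indices $i$ satisfy $|\widehat M^k_{ii}|\le n^{11}$ and, by (\ref{good}), $|\hat f^k_i|\le n^{12}$. In case (C) the latter is a bound on $f^k_i$ itself. In case (R) we have bounded a sum and a product:
\begin{equation*}
|f^k_i+g^k_i|\le n^{12},\qquad |f^k_ig^k_i|=|M^k_{ii}-\chi_kG_{ii}|\le n^{11}+n^{10}\norm{G} .
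\end{equation*}
In both cases, for all but $o(n)$ indices $i$,
\begin{equation}
|f^k_i|\le2n^{12}+n^5\norm{G}^{1/2}.
\label{fsmall}
\end{equation}

\emph{Step 4: conclusion.} Suppose that $\norm{G}\ge n^{23}$. Choose unit vectors $u,u'$ with $G^*u'=\norm{G}u$. Then $\norm{T^*u}\le n^{-23}$ and
\begin{equation*}
\lVert f^k\rVert\ge|(f^k)^*u'|=\norm{G}\,|(B^*Z^*u)_k| .
\end{equation*}
By Proposition \ref{spread}(iii), $\lVert f^k\rVert\ge n^{-3}\norm{G}$ for more than $\delta n$ columns $k$. By Steps 1 and 2, one of these columns is good and has $|\chi_k|\le n^{10}$. For this column,
\begin{equation*}
\lVert Tf^k\rVert=\norm{ZBe_k}\le C\sqrt n\le n^{-3}\lVert f^k\rVert .
\end{equation*}
By Proposition \ref{spread}(ii), more than $\delta n$ coordinates of $f^k$ have modulus at least $n^{-6}\norm{G}$. Then (\ref{fsmall}) gives $n^{-6}\norm{G}\le2n^{12}+n^5\norm{G}^{1/2}$, which is false for $\norm{G}\ge n^{23}$ and large $n$.

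Thus $\limsup_n\Prob(\norm{G}\ge n^{23})\le\varepsilon$ for every $\varepsilon>0$, and Theorem \ref{th_smin} is proved. \hfill$\square$

\subsection{Gathering the bounds}
Assume the hypotheses of Theorem \ref{th_law}. The function $z\mapsto\tau(\ln|a-z|)$ is the logarithmic potential of the Brown measure of $a$, so it is finite almost everywhere. At such a point the distribution of $|a-z|$ has no atom at zero. This distribution is the weak limit of $\nu_{A-z}$, so almost every $z$ is regular.

Fix a regular $z$. By Lemmas \ref{girko} and \ref{sing_limit}, it remains to verify (\ref{ui}). On $\mathcal E$ we have $\norm{W-z}_1\le Cn+C\fnorm{Z}^2\le Cn$, which controls the large singular values. For the small ones let $\mathcal E'=\mathcal E\cap\{s_{\min}(T)\ge n^{-25}\}$. This event has high probability by Theorem \ref{th_smin}. On it, for fixed $\eta>0$,
\begin{equation*}
\sum_j\ln^+\frac{\eta}{s_j(T)}=\int_{n^{-25}}^\eta N_T(s)\frac{ds}s\le25\,N_T(n^{-1/5})\ln n+\int_{n^{-1/5}}^\eta N_T(s)\frac{ds}s .
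\end{equation*}
Proposition \ref{count} now gives
\begin{equation*}
\frac1n\,\E\Big[1_{\mathcal E'}\sum_j\ln^+\frac\eta{s_j(T)}\Big]\le Cn^{-1/25}\ln n+C\eta^{1/5}.
\end{equation*}
For $s\le\eta^2<1$ we have $|\ln s|\le2\ln(\eta/s)$, and the singular values of $T$ and $W-z$ are comparable. Letting $n\to\infty$ and then $\eta\to0$, we obtain (\ref{ui}) from Markov's inequality. This proves Theorem \ref{th_law}.

For Corollary \ref{cor_auto}, take $A=0$ and let $B$ be the shift by $h$. It has norm one, satisfies $\fnorm{B}^2=n-h$ and converges in $*$-moments, so Theorem \ref{th_law} applies. When $\rho=0$, it has the same limit as the cyclic shift. For $\Theta=I$ the theorem then shows that $\mu$ is also the limit law for the cyclic shift with complex Gaussian entries, which is computed in \cite{bh}. \hfill$\square$

\end{document}
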